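# A Short Proof That Repeated Resource Branching Suffices for Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessoa, Sadykov and Uchoa stated that branching over accumulated resource consumption is sufficient for their bin packing model. Their argument tightens the consumption intervals item by item and then solves a minimum cost circulation problem. We give a short elementary proof of sufficiency, with the tightening steps counted as branchings. Given an optimal solution of the linear relaxation at any node, either a chain of at most one branching per item cuts it in every leaf, or Best Fit finds an integer solution of the same cost. The original wording promises a single branching instead of a chain. We show that this literal statement is false, already at the root node.

## 1 Introduction

This paper concerns a branching scheme for the following problems.

- **Bin Packing Problem (BPP).** Items $1,\dots,I$ have positive integer weights $w_i\le Q$. They must be partitioned into as few bins of integer capacity $Q$ as possible.
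- **Vector Packing Problem (VPP).** Weights and capacities are vectors with $m$ components, and a bin must respect all of them.
- **Variable Sized BPP (VSBPP).** Each bin type $k$ has a capacity $Q_k$, a cost $c_k$ and a limited supply. The total cost is minimized.
- **VSBPP with Optional Items (VSBPPOI).** In addition, an item may be left out at a penalty.

Branch-and-price algorithms for these problems usually start from the relaxation of Gilmore and Gomory [6]. The rule of Ryan and Foster [10] enforces integrality, but it introduces conflicts into the pricing subproblem. Branching on the arc flows of a pseudo-polynomial network avoids this [11, 2]. So does the scheme of Gélinas et al. [5], which splits an interval of accumulated resource consumption.

The main theorem of Pessoa, Sadykov and Uchoa [9, Theorem 1] is that this last scheme is *sufficient* for their BPP model. By their definition, a fractional solution either admits a branching that cuts it in both children, or can be converted in polynomial time into an integer solution of equal cost. Theirs is the only earlier argument we know. It shrinks each interval to a point, builds an auxiliary circulation network, identifies bins with cycles, and applies flow decomposition and flow integrality.

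We keep their plan of tightening and then rounding, and simplify both steps. Tightening only raises a lower bound to the largest consumption observed. Rounding is done by Best Fit and is justified by one counting inequality. The proof for BPP uses no auxiliary network and no external theorem.

The statement needs one correction. The argument in [9] assumes that no branching cuts the solution in both children of the *given* node, but it reuses this assumption after some intervals have been tightened. Tightening can create such a branching. We therefore perform the tightening steps as branchings and allow the decisive branching to come after them. The conclusion drawn in [9] is preserved in full: for every instance and every node, no other branching rule is needed. We do not prove the literal single-branching statement, because it is false.

Section 2 reviews the model. Section 3 contains the whole sufficiency proof and extends it to the three variants. Section 4, which is independent of that proof, gives the counterexample. Section 5 concludes.

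## 2 Reviewing the VRPSolver Model for Bin Packing

In the model of [9], a path scans the items in the order $1,\dots,I$ and takes or skips each one. We identify a path $p$ with the set of items it takes.

A node of the search tree assigns to each item an interval $[l_i,u_i]\subseteq[0,Q]$ with integer ends. At the root, all intervals are $[0,Q]$. The accumulated consumption of $p$ is defined by $S^p_0=0$ and

$$
S^p_i=\begin{cases}\max\{l_i,\;S^p_{i-1}+w_i\} & \text{if } i\in p,\\ S^p_{i-1} & \text{otherwise.}\end{cases}\tag{1}
$$

The path is *feasible* if $S^p_i\le u_i$ for all $i\in p$. The linear relaxation of the node has one variable per feasible path:

$$
\min \sum_p\lambda_p \quad\text{s.t.}\quad \sum_{p\ni i}\lambda_p=1\quad(i=1,\dots,I),\qquad \lambda\ge 0. \tag{2}
$$

Given a solution $\lambda$, call $p$ *active* if $\lambda_p>0$. The solution is given as the list of its active paths and their values. A node *cuts* $\lambda$ if some active path is infeasible there.

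The *branching* $(i,t)$, for an integer $t$ with $l_i<t\le u_i$, creates a left child with $u_i=t-1$ and a right child with $l_i=t$. By (1), a path feasible in a child is feasible in the parent. No integer solution is lost: its unique path $p\ni i$ survives on the left if $S^p_i<t$ and on the right otherwise, and its other paths are unaffected.

## 3 Branching over Accumulated Resource Consumption

**Definition 1** ([9]). A branching is *effective* for $\lambda$ if both children cut $\lambda$.

**Definition 2.** A feasible solution of (2) is *aligned* if $S^p_i=l_i$ for every active path $p$ and every $i\in p$.

We round aligned solutions with the classical Best Fit rule [8], applied to items with prescribed positions, much as in greedy interval scheduling [7].

**Lemma 1.** *If a node has an aligned solution $\lambda$ of cost $z$, then an integer solution of that node with cost at most $z$ can be found in $O(I^2)$ operations.*

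*Proof.* Put $r_i=l_i-w_i$. By alignment and (1), every active path $p\ni i$ satisfies

$$
0\le S^p_{i-1}\le r_i<l_i=S^p_i. \tag{3}
$$

Start with $I$ empty bins of level $0$. For $i=1,\dots,I$, put item $i$ into a bin of highest level not exceeding $r_i$, and raise that level to $l_i$. Such a bin exists, since $r_i\ge0$ and some bin is still empty. The levels obey (1) and $l_i\le u_i$, so the bins are feasible paths.

For $x\ge0$, let $N_i(x)$ be the number of bins of level above $x$ after step $i$, and let

$$
\Lambda_i(x)=\sum_{p:\;S^p_i>x}\lambda_p .
$$

Note that $\Lambda_i(x)$ is nondecreasing in $i$ and nonincreasing in $x$. We show by induction that $N_i\le\Lambda_i$. Both are zero for $i=0$.

Suppose step $i$ raises a bin from level $b$. If $x\notin[b,l_i)$, then $N_i(x)=N_{i-1}(x)$ and the inequality persists. If $x\in[b,l_i)$, let $y=\max\{x,r_i\}$. By the choice of $b$, no bin had its level in $(x,y]$. By (3), the active paths containing $i$, whose values sum to $1$, all move from at most $y$ to above $y$. Hence

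$$
N_i(x)=N_{i-1}(y)+1\le\Lambda_{i-1}(y)+1=\Lambda_i(y)\le\Lambda_i(x).
$$

The number of nonempty bins is therefore $N_I(0)\le\Lambda_I(0)\le z$. ∎

If $l_i=u_i$ for all $i$, every feasible solution is aligned. So Lemma 1 of [9] is a special case.

A *chain* is a sequence of branchings in which the first is applied to the given node and each later one to the right child of its predecessor. Vanderbeck [12] uses nested disjunctions of a similar shape in his generic branching scheme.

**Theorem 1.** *Let $\lambda$ be an optimal solution of (2) at any node of the BPP model. In polynomial time one can find either*

1. *a chain of at most $I$ branchings in which every left child cuts $\lambda$ and the last branching is effective, or*
2. *an integer solution of the given node with the same cost as $\lambda$.*

*Proof.* For $i=1,\dots,I$, compute in the current node

$$
t=\max\{S^p_i:\ p\text{ active},\ i\in p\}\in[l_i,u_i].
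$$

If $t=l_i$, do nothing. Otherwise apply the branching $(i,t)$. Its left child cuts $\lambda$, because it excludes a path attaining the maximum. If the right child also cuts $\lambda$, stop with outcome 1. If not, make the right child the current node.

After step $i$, every active path $p\ni i$ has $S^p_i=t=l_i$. Later steps preserve this, since they do not change $l_1,\dots,l_i$. So if we never stop, $\lambda$ is aligned in the final node, and Lemma 1 gives an integer solution of no greater cost. That solution is feasible in the given node, where $\lambda$ is optimal, so the two costs are equal.

With $n$ active paths, a step takes $O(nI)$ operations. ∎

As an example, take the instance of [9] with weights $7,8,9,11$ and $Q=17$. An optimal solution has value $1$ on $\{4\}$ and $\tfrac12$ on each of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. The first branching is $(1,7)$, and its right child keeps $\lambda$. The second is $(2,15)$. It is effective, since it excludes $\{1,2\}$ on the left and $\{2,3\}$ on the right.

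In outcome 1, every leaf of the chain cuts $\lambda$, and no relaxation has to be solved at the intermediate nodes. Each branching decreases $\sum_i(u_i-l_i)$ in both children, so the search tree is finite. Thus the scheme alone solves the BPP exactly.

Theorem 1 extends to the other models of [9]. The chain is built in the same way, and only the rounding changes. For the rounding we use the successor assignment of Dantzig and Fulkerson [3]. We also use the standard fact that a feasible transportation problem with integer supplies and capacities has an integer optimal solution, computable in polynomial time.

- **VSBPP.** A path now also has a type $k$ and must satisfy $S^p_I\le Q_k$. Once $\lambda$ is aligned, let each item $i$ choose one successor. This is either an item $j>i$ with $l_i+w_j\le l_j$, at cost $0$, or a type $k$ with $l_i\le Q_k$, at cost $c_k$. An item may be chosen at most once, and a type at most as often as its supply allows. The successions in the active paths, weighted by $\lambda$, form a fractional solution of this transportation problem that costs no more than $\lambda$. In an integer optimum, following successors partitions the items into typed bins. These are feasible by (1), since $w_i\le l_i\le u_i$ for all $i$.
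- **VPP.** Perform step $i$ once per dimension, for at most $mI$ branchings in total. Then use the same transportation problem with one bin type of cost $1$ and supply $I$, reading inequalities componentwise.
- **VSBPPOI.** Items in no active path are skipped and left unpacked. Any other item may also choose itself as successor, at its penalty, which means that it is left out. The fractional solution gives this choice the value $1-\sum_{p\ni i}\lambda_p$. The rest is as for VSBPP.

## 4 A Single Branching Is Not Enough

**Theorem 2.** *There is a BPP instance with 184 items, indexed by nonincreasing weight, such that:*

- *the root relaxation has an optimal basic solution of cost 40 for which no branching at the root is effective;*
- *every packing uses at least 41 bins.*

The items will be the arcs of an acyclic network, and a packing into 40 bins will be a partition of the arcs into paths of bounded length. Gaps between fractional and integer length-bounded flows are studied in [1]. The crossing below is the familiar grid obstruction to disjoint paths (see, e.g., [4]).

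### 4.1 The Instance

A *crossing* has four points $(x,y)\in\{1,2\}^2$ and four terminals, joined by two rows and two columns:

$$
\text{west}\to(1,y)\to(2,y)\to\text{east},\qquad \text{south}\to(x,1)\to(x,2)\to\text{north}.
$$

Each point is then replaced by an arc, whose tail receives the incoming arcs and whose head emits the outgoing ones. A west–east path uses both points of some row, and a south–north path uses both points of some column. Hence:

> (∗) In a crossing, every west–east path shares an arc with every south–north path.

Take a source $\sigma$, a sink $\tau$ and six crossings $X_1,\dots,X_6$. Four *tracks* visit the crossings in the following order.

| Track $T$ | First half | Second half | $h_T$ |
|---|---|---|---|
| $A$ | $X_2$ | $X_4$ | 1 |
| $B$ | $X_1,X_2$ | $X_5,X_6$ | 3 |
| $C$ | $X_1,X_3$ | $X_4,X_6$ | 7 |
| $D$ | $X_3$ | $X_5$ | 1 |

Each crossing lies on two tracks. One of them, chosen arbitrarily, enters at west and exits at east. The other enters at south and exits at north.

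For each track, add a *start arc* from $\sigma$ to its first entry, an arc from each exit to its next entry, and an *end arc* from its last exit to $\tau$. The arc joining its two halves is its *middle arc*. Finally, add a *filler arc* from $\sigma$ to each inner vertex of indegree 1, and one to $\tau$ from each inner vertex of outdegree 1.

The network is acyclic. It has 72 inner vertices, all of indegree and outdegree 2. Each crossing receives six fillers from $\sigma$, so $\sigma$ has outdegree $36+4=40$. There are $2\cdot72+40=184$ arcs.

Define the *offset* $\varepsilon_e$ of an arc to be $-h_T$ on the start and end arcs of track $T$, $+h_T$ on its middle arc, and $0$ on all other arcs.

Number the inner vertices $0,\dots,71$ and give $\sigma$ the number 72, so that numbers decrease along arcs. Put $\psi(v)=100\cdot3^v$ for these vertices and $\psi(\tau)=0$. The capacity is $Q=\psi(\sigma)$, and each arc $e=(v',v)$ is an item of weight

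$$
w_e=\delta_e+\varepsilon_e,\qquad\text{where }\delta_e=\psi(v')-\psi(v).
$$

Since $100\le\delta_e\le Q-100$, we have $0<w_e<Q$. An arc entering an inner vertex $v$ weighs at least $2\psi(v)-7$, and an arc leaving it weighs at most $\psi(v)+7$. So weights strictly decrease along network paths. With items indexed by nonincreasing weight, the model scans the arcs of any network path in their natural order.

### 4.2 Proof of Theorem 2

For a set $F$ of arcs, write $\delta(F)$ and $\varepsilon(F)$ for the corresponding sums.

*Lower bound.* We always have $\varepsilon(F)\ge-24$, and both $\delta(F)$ and $Q$ are multiples of 100. So every feasible bin has $\delta(F)\le Q$. The sum of $\delta_e$ over all arcs is $40Q$, because the inner vertices are balanced. Hence every solution of (2) costs at least 40. Moreover, in a packing into 40 bins, every bin satisfies

$$
\delta(F)=Q\quad\text{and}\quad\varepsilon(F)\le0. \tag{4}
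$$

*An optimal solution.* For each track, take two $\sigma$–$\tau$ paths along it, each with value $\tfrac12$. One uses the first row or column of every crossing it visits, and the other uses the second. These eight paths load every arc by at most 1, and every arc of nonzero offset by exactly 1.

The missing load is a nonnegative flow conserved at the inner vertices. It therefore decomposes into $\sigma$–$\tau$ paths that use only arcs of offset zero. Together with the eight paths, they cover each item exactly once. Their total value is 40, the outdegree of $\sigma$.

Along each of these paths, the nonzero offsets are either absent or form a sequence $-h,+h,-h$. So *every initial segment and every final segment has offset at most zero*. In particular, the paths are feasible bins, and we have an optimal solution $\lambda$.

*No branching is effective.* Consider an item $e=(v',v)$ and put $\theta=Q-\psi(v)$. In any active path through $e$, the segment up to and including $e$ weighs at most $\theta$, and the remainder weighs at most $Q-\theta$. So the branching $(e,t)$ keeps $\lambda$ in its left child if $t>\theta$, and in its right child if $t\le\theta$.

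Now choose a basic feasible solution whose support is contained in that of $\lambda$. It also admits no effective branching. It costs 40, because each of its paths uses exactly one arc leaving $\sigma$.

*The bins of a 40-bin packing would be network paths.* Suppose such a packing exists, and let $F$ be one of its bins. Let $\beta_v$ be the outdegree minus the indegree of $v$ in $F$. By (4),

$$
\sum_{v=0}^{72}\beta_v3^v=3^{72}.
$$

If $v$ were the smallest inner vertex with $\beta_v\ne0$, then 3 would divide $\beta_v$, although $|\beta_v|\le2$. So $\beta$ vanishes on the inner vertices and $\beta_\sigma=1$. As the network is acyclic, $F$ is a $\sigma$–$\tau$ path. The packing thus partitions the arcs into $\sigma$–$\tau$ paths of offset at most zero.

*No such partition exists.* A path contains at most one start arc and at most one end arc. It also contains at most one middle arc, since no arc returns from $X_4,X_5,X_6$ to $X_1,X_2,X_3$. Let $P_T$ be the path of the partition containing the middle arc of $T$. These four paths are distinct, hence arc-disjoint. Since $3>2\cdot1$ and $7>2\cdot3$, each $P_T$ must contain the start or end arc of a track $T'$ with $h_{T'}\ge h_T$.

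In particular, $P_C$ contains the start or the end arc of $C$. The table is unchanged if we reverse all tracks, exchange $X_j$ with $X_{7-j}$, and exchange $A$ with $D$. So we may assume that $P_C$ contains the start arc of $C$. Say that a path *follows* $T$ through a crossing if it runs from the entry of $T$ to the exit of $T$ there.

1. To reach its middle arc, $P_C$ must follow $C$ through $X_1$ and $X_3$, using the arc of $C$ between them.
2. The path $P_B$ cannot use the start arc of $C$, which belongs to $P_C$. Nor can it use the start arc of $B$, for it would then follow $B$ through $X_1$, contradicting (∗). So it uses the end arc of $B$ or $C$, both of which leave $X_6$. To get there, it must follow $B$ through $X_5$ and use the arc of $B$ from $X_5$ to $X_6$.
3. The path $P_D$ cannot enter $X_3$ by the arc of $C$, which belongs to $P_C$. By (∗), it cannot enter by the start arc of $D$ either. So it begins with a filler. Likewise, it cannot leave $X_5$ by the arc of $B$, which belongs to $P_B$, or by the end arc of $D$, by (∗). So it ends with a filler.

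Thus $\varepsilon(P_D)=1$, contradicting (4). ∎

The example locates the gap in [9]. The interval of any one item can be shrunk to a point $[\theta,\theta]$ without cutting $\lambda$. By Lemma 1, this cannot be done for all items at once.

## 5 Conclusions

Branching over accumulated resource consumption needs no companion rule in the bin packing models of [9]. For BPP, the proof consists of raising each lower bound to the largest active consumption and then running Best Fit.

The counterexample has very large weights and says nothing about the computational results in [9]. It does show that the absence of an effective branching at a node does not guarantee a packing that attains the node's bound. In that situation, the procedure of Theorem 1 returns either a chain that cuts the solution or such a packing.
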